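\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}
\begin{document}

\newtheorem{myprop}{Proposition}
\newtheorem{mythm}{Theorem}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\leader}{\mbox{\sc Leader}}
\newcommand{\F}{\mathbb{F}}

\title{The Complexity of Breaking Symmetry:\\
More Orderings and Simpler Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symmetry can be broken by keeping only the least assignment of each symmetry class under a total ordering. Walsh proved that recognizing these assignments is NP-hard for some group whenever the ordering is simple, meaning that we can convert between assignments and positions in polynomial time. The group depends on the ordering, and it acts on complete assignments rather than on variables or values. We strengthen this result in two directions. For symmetries on complete assignments, we give one polynomial time symmetry whose group is intractable to break with every ordering unless NP $=$ PSPACE. For simple orderings, we raise NP-hardness to PSPACE-completeness. We then show, for four broad classes of orderings, that an abelian group which just permutes the variables is enough. Here the group depends on the ordering, and we prove coNP-hardness under non-uniform reductions. The classes include all orderings given by weighted sums, by automata, and by constant depth circuits of polynomial size.
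\end{abstract}

\section{Introduction}

Constraint models often contain interchangeable objects, such as identical machines in a schedule. A standard remedy is to order the assignments and to post constraints that accept only the {\em leader}, or least member, of each symmetry class \cite{cglr}. With the lexicographical ordering, leaders are hard to recognize. This is so for row and column symmetry \cite{cglr} and for abelian groups \cite{bl,lr}. Finding a leader is hard even for a group generated by one permutation \cite{st}. It is therefore natural to try other orderings, like the Gray code or Snake-Lex \cite{snake} orderings.

Walsh \cite[Proposition 5]{walsh} proved that, for every {\em simple} ordering, there is a group for which recognizing leaders is NP-hard. An ordering is simple when we can compute the position of an assignment, and the assignment at a position, in polynomial time. The proof conjugates the row and column group by the bijection that takes the lexicographical ordering to the new one. The resulting symmetries need not act on variable-value pairs. Narodytska and Walsh \cite{nw}, who state the same theorem, point this out. They also prove hardness for ordinary row and column symmetry under the Gray code and Snake-Lex orderings, with a separate argument for each.

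Two later results do not depend on the ordering. Anders, Brenner and Rattan \cite{abr} show that generating complete symmetry breaking constraints for rows and columns in polynomial time would put graph isomorphism in coNP. As they note, this consequence is not implausible. Pak and Zhang \cite{pz} give groups, with generators specified by circuits, whose number of orbits is not a \#P function unless the polynomial hierarchy collapses. This obstructs symmetry breaking too, since counting leaders counts orbits.

Does the ordering need to be simple, and do the symmetries need to be so general? We take these questions in turn.

Theorem~\ref{thm:general} keeps the general notion of symmetry and drops the assumption on the ordering. We construct one polynomial time symmetry such that, under any ordering at all, the leaders of the group it generates cannot be recognized in NP unless NP $=$ PSPACE. If the symmetry may depend on the ordering, as in \cite{walsh}, the problem is PSPACE-complete for every simple ordering. It is PSPACE-hard under non-uniform reductions as soon as we can compare two assignments in polynomial time.

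Theorem~\ref{thm:main}, our main result, uses only permutations of the variables. It applies to an ordering in any of four cases: its initial segments have decomposable (DNNF) circuits of size $2^{n^{1-\varepsilon}}$; it is separable, as a weighted sum is; its initial segments have constant depth circuits of polynomial size; or it is lexicographical after an affine change of coordinates. For each such ordering, recognizing leaders is coNP-hard, under non-uniform reductions, for some abelian group of variable symmetries. The first case alone contains the lexicographical, Gray code and Snake-Lex orderings with every choice of variable order. The four cases are not claimed to cover every simple ordering. The Appendix shows that a deterministic reduction which uses only the definition of simplicity cannot cover them all, unless NP can be decided in quasi-polynomial time.

\section{Background}

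All variables are 0/1, so an assignment to $n$ variables is a member of $\{0,1\}^n$. An assignment to a subset of the variables is a {\em pattern}. Its {\em weight} is its number of ones, and distance means Hamming distance. A {\em symmetry} is a bijection on $\{0,1\}^n$, as in \cite{nw}. A {\em literal symmetry} permutes the variables and may exchange the two values of some of them. A {\em variable symmetry} only permutes the variables.

An {\em ordering} $\preceq$ consists of a total order on $\{0,1\}^n$ for each $n$. Likewise, a {\em group} $\Sigma$ consists of one group of symmetries for each $n$, which is trivial wherever we leave it unspecified. We write $\langle\sigma\rangle$ for the group generated by $\sigma$, and $[A]$ for the symmetry class of $A$. The problem $\leader(\preceq,\Sigma)$ asks whether a given assignment $A$ is least in $[A]$. The group is not part of the input. Unless stated otherwise, reductions are polynomial time and many-one. A {\em non-uniform} reduction is a many-one reduction computed by circuits of polynomial size.

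An {\em initial segment} is a set $\{x\in\{0,1\}^n \mid x\preceq A\}$. An ordering is {\em separable} iff the comparison of two assignments is unaffected by changing, in both, a variable on which they agree. An example is to compare weighted sums, with arbitrary real weights, and to break ties lexicographically. An ordering is {\em affine} iff for each $n$ it compares the vectors $Mx+c$ lexicographically, for some invertible matrix $M$ and vector $c$ over $\F_2$. A {\em DNNF} is a circuit of binary $\wedge$ and $\vee$ gates over literals in which the two inputs of each $\wedge$ gate mention disjoint sets of variables \cite{dm}. DNF formulas, automata and ordered decision diagrams all translate to DNNFs with polynomial overhead.

Given a partition of the variables, a {\em product} is a set of assignments obtained by choosing a pattern for each part independently from a given non-empty set. We call these sets its {\em factors}. The {\em deficit} of a set $Q$ of patterns on $b$ variables is $b-\log_2|Q|$.

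We use three known results about the Boolean cube.
\begin{description}
\item[Forbidden distances] (Frankl and R\"odl \cite{fr}). There are constants $0<\gamma<1$ and $b_0\geq4$ such that, for $b\geq b_0$, any set of at least $2^{(1-\gamma)b-1}$ patterns on $b$ variables contains two at distance exactly $2\lfloor b/4\rfloor$.
\item[Small set expansion] (see \cite[Chapter 9]{od}). Let $R\subseteq\{0,1\}^n$ have $2^{n-K}$ members. Choose $x\in R$ uniformly, and independently with probability $q$ replace each of its bits by a uniform bit. The result lies in $R$ with probability at most $2^{-Kq/2}$.
\item[Random restrictions] (see \cite{rossman,hms}). Let $f$ have constant depth circuits of polynomial size, with $\neg$ gates and unbounded fan-in $\wedge$ and $\vee$ gates. Independently leave each variable free with probability $p$, and otherwise give it a uniform value. There is $\lambda=(\log n)^{O(1)}$ such that, for all $p$ and $t$, the restricted function has decision tree depth at least $t$ with probability at most $(p\lambda)^t$.
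\end{description}
We fix $\gamma$ and $b_0$ from now on. Two patterns on $b$ variables at distance $2\lfloor b/4\rfloor$ form a {\em half-distance pair}. A set of patterns on $b\geq b_0$ variables is {\em thick} iff its deficit is at most $\gamma b$.

\section{Using arbitrary orderings}

The number of leaders is the number of symmetry classes, whatever the ordering. As in \cite{pz}, we make this number hard to determine. Our construction uses the familiar tour around a tree of machine configurations \cite{cm,lmt}. Fix a PSPACE-complete language $L$ that is decidable in linear space, such as the true quantified Boolean formulas.

\begin{myprop}\label{prop:sigma}
There are a constant $a$ and a symmetry $\sigma$, with $\sigma$ and $\sigma^{-1}$ computable in polynomial time, such that the following holds for every word $w$ of length $\ell\geq1$. The assignments of length $(2a+1)\ell+1$ that begin with $w$ form four classes of $\langle\sigma\rangle$ if $w\in L$, and two classes otherwise. The assignments $A_w^0=w0^{2a\ell}0$ and $A_w^1=w0^{2a\ell}1$ are in different classes iff $w\in L$.
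\end{myprop}
\myproof
Take a deterministic linear space machine for $L$, and add a step counter of $O(\ell)$ bits that is long enough for its run. Encode configurations as integers in $C=\{0,\ldots,2^{a\ell}-1\}$, reserving two further codes {\em acc} and {\em rej}. Give every other code a parent. The parent of a non-halting configuration whose counter is not full is its successor on input $w$. The parent of an accepting configuration is {\em acc}. All remaining codes have parent {\em rej}. As the counter increases at each step, we get a forest with exactly two trees. The starting configuration $u_w$ is in the tree of {\em acc} iff $w\in L$.

Define a permutation $\tau_w$ of $C\times C$ in two steps. First replace $(u,v)$ by $(v,u)$ if $u$ and $v$ are adjacent in the forest. Then add 1 to the second entry modulo $|C|$. Without the first step, the cycles would be the sets $\{u\}\times C$. Each edge contributes one transposition, and multiplying by a transposition of points in different cycles merges these two cycles. By adding the edges one at a time, we see that the cycles of $\tau_w$ are the two sets $T\times C$, where $T$ is a tree of the forest.

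Mark the points $(u_w,0)$ and $(\mbox{\em acc},0)$. For $\omega\in C\times C$ and a bit $y$, let $\sigma(w,\omega,y)=(w,\tau_w(\omega),y')$, where $y'\neq y$ iff $\omega$ is marked. On other lengths, $\sigma$ is the identity. Both $\sigma$ and its inverse take polynomial time. If $w\in L$, each cycle of $\tau_w$ has an even number of marks. It then gives two cycles of $\sigma$, which separate $(w,\omega,0)$ from $(w,\omega,1)$. If $w\notin L$, each cycle of $\tau_w$ has one mark and gives a single cycle of $\sigma$.
\myqed

\begin{mythm}\label{thm:general}
Let $\sigma$ be the symmetry of Proposition~\ref{prop:sigma}, and let $\preceq$ be any ordering.
\begin{enumerate}
\item[(a)] If $\leader(\preceq,\langle\sigma\rangle)$ is in NP, then NP $=$ PSPACE. Computing the leader of a given assignment's class is PSPACE-hard under Turing reductions.
\item[(b)] If $\preceq$ is simple, there is a symmetry $\theta$, with $\theta$ and $\theta^{-1}$ computable in polynomial time, such that $\leader(\preceq,\langle\theta\rangle)$ is PSPACE-complete.
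\item[(c)] If $\preceq$ can be decided in polynomial time, there is a symmetry $\theta$, with $\theta$ and $\theta^{-1}$ computable by circuits of polynomial size, such that $\leader(\preceq,\langle\theta\rangle)$ is PSPACE-hard under non-uniform reductions.
\end{enumerate}
\end{mythm}
\myproof
(a) We have $w\in L$ iff three distinct leaders of length $(2a+1)|w|+1$ begin with $w$. If leaders have NP certificates, then so does $L$. Also, $w\in L$ iff $[A_w^0]$ and $[A_w^1]$ have different leaders.

(b) The only lexicographically smaller assignment that can be symmetric to $A_w^1$ is $A_w^0$. So $A_w^1$ is a lexicographical leader iff $w\in L$. Following \cite{walsh}, let $\pi$ map the $j$th assignment in the lexicographical ordering to the $j$th in $\preceq$, and put $\theta=\pi\sigma\pi^{-1}$. Then $\pi(A_w^1)$ is a leader iff $w\in L$. The problem is in PSPACE, as we can walk around a cycle of $\theta$ and compare each member with the input.

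(c) Let $k=(2a+1)\ell+1$ be large. Give $A_w^0$ type 0 and $A_w^1$ type 1 for each $w$ of length $\ell$, and give all other members of $\{0,1\}^k$ type 2. Cut $\{0,1\}^{2k}$ into three consecutive intervals $I_0\prec I_1\prec I_2$, each holding at least a quarter of the assignments. Given the two boundaries, we can test membership of these intervals in polynomial time.

We use random shifts, as in \cite{laut}. Choose $r_1,\ldots,r_{3k}$ independently and uniformly from $\{0,1\}^{2k}$. Say that $j$ suits $x\in\{0,1\}^k$ iff $x0^k\oplus r_j$ is in the interval numbered by the type of $x$. The probability that some $x$ has no suitable $j$, or that two shifts agree on their last $k$ bits, is at most $2^k(3/4)^{3k}+9k^22^{-k}<1$. Fix shifts for which neither happens. Let $\pi(x)=x0^k\oplus r_j$ for the first $j$ that suits $x$. The last $k$ bits of $\pi(x)$ determine $j$, and hence $\pi(x)$ determines $x$. Circuits of polynomial size can therefore compute $\pi$, recognize its image and invert it.

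Let $\theta$ be $\pi\sigma\pi^{-1}$ on the image of $\pi$, and the identity elsewhere. We have $\pi(A_w^1)\in I_1$. If $w\in L$, the rest of its class lies in $I_2$. Otherwise its class contains $\pi(A_w^0)\in I_0$. Thus $\pi(A_w^1)$ is a leader iff $w\in L$.
\myqed

These symmetries, like those in \cite{walsh}, perform a computation on the assignment. The symmetries found in a model typically just move variables or values around. In the next two sections, we allow only variable symmetries.

\section{Symmetry under embedding}

We now identify a structure inside an ordering that makes variable symmetry hard to break. A {\em triangle} on a set of variables consists of three distinct patterns whose pairwise distances are equal. It is {\em level} iff the three patterns also have the same weight.

Suppose we partition the variables into blocks $B_0,B_1,\ldots,B_m$, where $B_0$ may be empty. Fix one pattern on $B_0$, and a triangle $(u_{i0},u_{i1},u_{i2})$ on each other block $B_i$. For $z\in\F_3^m$, let $E(z)$ be the assignment with the fixed pattern on $B_0$ and with $u_{iz_i}$ on $B_i$. We call $E$ a {\em splitting} of dimension $m$ of a set $R$ iff
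\[
E(z)\in R \quad\Longleftrightarrow\quad z\in\{0,1\}^m .
\]
The splitting is {\em level} iff all of its triangles are. We can lower its dimension by moving a block $B_i$ into $B_0$ with the pattern $u_{i0}$.

For example, let $R$ contain the assignments that start with $m$ zeros, where $3m\leq n$. This is an initial segment of the lexicographical and Gray code orderings. Let $B_i$ consist of the $i$th variable followed by two variables from beyond the first $m$. The triangles $(010,001,100)$ give a level splitting of $R$.

We need a hard problem about 0/1 vectors in cosets over $\F_3$. As the group is not part of the input, the subspace must depend only on the size of the instance. The idea of a fixed code that serves all instances goes back to Bruck and Naor \cite{bn}. An instance of exact cover is a family $F$ of 3-element subsets of $\{1,\ldots,N\}$. Deciding whether some subfamily partitions $\{1,\ldots,N\}$ is NP-complete \cite{gj}.

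\begin{myprop}\label{prop:code}
Let $N\geq3$ and $\ell=\binom N3$. There is a subspace $V$ of $\F_3^{5\ell+1}$, and a polynomial time map from instances $F$ to 0/1 vectors $z_F$, such that $z_F+V$ contains a 0/1 vector other than $z_F$ iff $F$ has an exact cover.
\end{myprop}
\myproof
There is a coordinate $h$, and there are two coordinates $c_T$ and $c'_T$ for each of the $\ell$ possible triples $T$. For each element $e$, list the possible triples containing $e$ as $T_1,\ldots,T_J$, and add coordinates $p_{e1},\ldots,p_{eJ}$. Define $V$ by the equations
\[
c'_T=c_T,\qquad p_{e1}=c_{T_1},\qquad
p_{ej}=p_{e,j-1}+c_{T_j}\ \ (1<j\leq J),\qquad p_{eJ}=h .
\]
Let $z_F$ be 1 in the coordinates $c'_T$ with $T\notin F$, and 0 elsewhere.

For $v\in V$, the vector $z_F+v$ is 0/1 iff $v$ is 0/1 and has $c_T=0$ for all $T\notin F$. On 0/1 values, each equation holds modulo 3 iff it holds over the integers. Thus every element lies in exactly $h$ of the triples with $c_T=1$. If $h=0$ then $v=0$, and if $h=1$ these triples are an exact cover from $F$. Conversely, an exact cover defines such a vector $v$ with $h=1$.
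\myqed

\begin{myprop}\label{prop:hard}
Suppose there is $\delta>0$ such that, for all large even $n$, some initial segment of $\preceq$ in $\{0,1\}^n$ has a level splitting of dimension at least $n^\delta$. Then there is an elementary abelian 3-group $\Sigma$ of variable symmetries such that $\leader(\preceq,\Sigma)$ is coNP-hard under non-uniform reductions.
\end{myprop}
\myproof
(Rotations) Write the patterns $u_0,u_1,u_2$ of a level triangle as three rows, and let $n_{abc}$ count the columns equal to $abc$. Equal distances and equal weights give, respectively,
\begin{align*}
n_{100}+n_{011}&=n_{010}+n_{101}=n_{001}+n_{110},\\
n_{100}-n_{011}&=n_{010}-n_{101}=n_{001}-n_{110}.
\end{align*}
The non-constant columns can therefore be grouped into triples of the forms $(100,010,001)$ and $(011,101,110)$. Cycling the variables in each triple gives a variable symmetry of order 3 that maps $u_0$ to $u_1$, $u_1$ to $u_2$ and $u_2$ to $u_0$. We call it a rotation of the triangle.

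(Repetition) Take $V$ from Proposition~\ref{prop:code}. Let $t=\ell+1$ and $m=t(5\ell+1)$. Let $\hat V=V^t\subseteq\F_3^m$, and let $\hat z_F$ consist of $t$ copies of $z_F$. If $F$ has no exact cover, $\hat z_F$ is the only 0/1 vector in $\hat z_F+\hat V$. Otherwise choose a second 0/1 vector $z'_F$ in $z_F+V$. Then $\hat z_F+\hat V$ contains $\{z_F,z'_F\}^t$. Viewed over $\F_2$, this set is a coset $\hat z_F\oplus W_F$ of a subspace $W_F$ of dimension $t$.

(Orientation) Let $n=2N^c$ for a large enough integer constant $c$. For large $N$, some initial segment $R\subseteq\{0,1\}^n$ has a level splitting $E$ of dimension $m$. For $f\in\{0,1\}^m$, exchange $u_{i0}$ and $u_{i1}$ whenever $f_i=1$. This gives another level splitting $E_f$ of $R$, and $E_f(z)=E(z\oplus f)$ for every 0/1 vector $z$.

Choose $f$ uniformly, and suppose $F$ has an exact cover. The vector $\hat z_F\oplus f$ is uniform in $\{0,1\}^m$. As $E$ is injective, each coset of $W_F$ has exactly one member with the least image under $E$. Hence $E_f(\hat z_F)$ is least in $E_f(\hat z_F\oplus W_F)$ with probability $2^{-t}$. There are only $2^\ell$ instances. We can therefore fix one $f$ for which this happens for no instance with an exact cover.

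(Reduction) Let $\rho_i$ be a rotation of the $i$th triangle of $E_f$, and put
\[
\Sigma_n=\{\rho_1^{v_1}\cdots\rho_m^{v_m}\mid v\in\hat V\}.
\]
The rotations move disjoint sets of variables, so this is an elementary abelian 3-group. It does not depend on $F$. The class of $A_F=E_f(\hat z_F)$ is $E_f(\hat z_F+\hat V)$. If $F$ has no exact cover, $A_F$ is the only member of its class in the initial segment $R$, and so is a leader. If $F$ has an exact cover, our choice of $f$ ensures that $A_F$ is not a leader. Given $E_f$ as advice, we can compute $A_F$ in polynomial time.
\myqed

For a general ordering, we cannot write down a splitting as we did in the example. Instead, we take two corners of each triangle from a product inside $R$, and choose the third at random. Let $P=P_0\times P_1\times\cdots\times P_m$ be a product over blocks $B_0,\ldots,B_m$, where $P_0$ holds a single pattern. For $S\subseteq\{1,\ldots,m\}$, obtain $P^S$ by replacing $P_i$ with the set of all patterns on $B_i$, for each $i\in S$. Write $\mu_S=|R\cap P^S|/|P^S|$.

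\begin{myprop}\label{prop:third}
Suppose that $P\subseteq R$ and that $P_1,\ldots,P_m$ are thick. Suppose that each half-distance pair in each $P_i$ is completed to a (level) triangle by at least a fraction $1/\kappa$ of the patterns on $B_i$. If
\[
\sum_{S\neq\emptyset}\kappa^{|S|}\mu_S<4^{-m},
\]
then $R$ has a (level) splitting of dimension $m$.
\end{myprop}
\myproof
Remove disjoint half-distance pairs from $P_i$ for as long as possible. By the result on forbidden distances, these pairs cover at least half of $P_i$. Independently for each $i$, choose one of them uniformly and put it in a uniformly random order $(u_{i0},u_{i1})$. Then choose $u_{i2}$ uniformly among its completions to a (level) triangle. Each of $u_{i0}$ and $u_{i1}$ equals a given member of $P_i$ with probability at most $2/|P_i|$. Also, $u_{i2}$ equals a given pattern with probability at most $\kappa2^{-|B_i|}$.

If $z\in\{0,1\}^m$, then $E(z)\in P\subseteq R$. For any other $z$, let $S=\{i\mid z_i=2\}$. Then $E(z)$ lies in $P^S$, and equals a given member with probability at most $2^m\kappa^{|S|}/|P^S|$. So it lies in $R$ with probability at most $2^m\kappa^{|S|}\mu_S$. Each $S$ arises from at most $2^m$ vectors $z$. By the union bound, some choice of triangles puts all these assignments outside $R$.
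\myqed

We will need two estimates for $\kappa$. Consider a half-distance pair on $b$ variables, and let $s=\lfloor b/4\rfloor$. We get a triangle by taking the first pattern and flipping $s$ variables on which the pair differs and $s$ on which it agrees. The number of completions is thus at least
\begin{equation}\label{eq:plain}
\binom{2s}{s}\binom{b-2s}{s}\ \geq\ \frac{2^{4s}}{(2s+1)^2}\ \geq\ \frac{2^b}{8b^2}.
\end{equation}

Suppose next that both patterns have weight $w$. Their columns $10$, $01$, $00$ and $11$ then occur $s$, $s$, $b-w-s$ and $w-s$ times. Let $c=\lfloor s/2\rfloor$. Give the third pattern $c$ ones in each of the first two kinds of column, $s-c$ ones in the third kind, and $c$ zeros in the fourth. The columns $100$, $010$ and $001$ now occur $s-c$ times each, and their complements occur $c$ times each. So the triangle is level. When $w=(1/2+o(1))b$, the number of these completions is
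\begin{equation}\label{eq:level}
\binom{s}{c}^2\binom{b-w-s}{s-c}\binom{w-s}{c}=2^{b-o(b)},
\end{equation}
since each of the four binomial coefficients chooses $(1/8+o(1))b$ items from $(1/4+o(1))b$.

\section{Breaking variable symmetry is intractable}

It remains to find splittings in the orderings that interest us. We have two methods. The first finds one product that is almost as large as an initial segment on a logarithmic scale. The second cuts an initial segment into many products and chooses one at random.

For even $n$, let $U$ be the set of assignments of weight $n/2$. Let $R^*$ consist of the first $2^{n-\lfloor\gamma n/2\rfloor}$ members of $U$ under $\preceq$. This is well defined for large $n$, as $|U|\geq2^n/(n+1)$. We have $R^*=R\cap U$ for an initial segment $R$. We say that $\preceq$ has {\em large products} iff there is $0<\delta<1$ such that, for all large even $n$, the set $R^*$ contains a product of size at least $|R^*|/2^{n^{1-\delta}}$ whose parts have at most $n^{1-\delta}$ variables each.

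\begin{myprop}\label{prop:product}
An ordering with large products satisfies the hypothesis of Proposition~\ref{prop:hard}.
\end{myprop}
\myproof
Let $P\subseteq R^*$ be the given product. As all members of $P$ have the same weight, the patterns in any one factor have the same weight. Each part thus has a size, a weight and a deficit, all between $0$ and $n^{1-\delta}$. Summed over all parts, these are $n$, $n/2$ and $n-\log_2|P|=(\gamma/2+o(1))n$.

Let $m=\lfloor n^{\delta/3}\rfloor$. Assign the parts independently and uniformly to blocks $B_1,\ldots,B_m$, leaving $B_0$ empty. The size, weight and deficit of a block each have variance at most $n^{2-\delta}/m$. By Chebyshev's inequality, the probability that any of these $3m$ quantities is more than $n/(m\log n)$ from its mean is at most $3m^2n^{-\delta}\log^2n=o(1)$. We can therefore write $P=P_1\times\cdots\times P_m$, where every block has size $(1+o(1))n/m$, weight $(1/2+o(1))n/m$ and deficit $(\gamma/2+o(1))n/m$. In particular, every $P_i$ is thick.

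We apply Proposition~\ref{prop:third} to $R^*$. By (\ref{eq:level}), we can take $\kappa=2^{o(n/m)}$ for level triangles. As $n^{1-\delta}=o(n/m)$, for large $n$ every non-empty $S$ satisfies
\[
\kappa^{|S|}\mu_S\ \leq\ \kappa^{|S|}\frac{|R^*|}{|P^S|}
\ \leq\ 2^{\,n^{1-\delta}-|S|(\gamma/2-o(1))n/m}
\ \leq\ 2^{-\gamma n/(4m)}\ <\ 8^{-m}.
\]
The last step uses $m\leq n^{1/3}$. The sum over $S$ is less than $4^{-m}$, so $R^*$ has a level splitting $E$ of dimension $m$. Because $E$ is level, every $E(z)$ lies in $U$. Hence $E$ is also a splitting of the initial segment $R$.
\myqed

The next proof uses a version with many parts of the known decomposition of a DNNF into rectangles \cite{bcms}.

\begin{myprop}\label{prop:dnnf}
An ordering has large products if it is separable, or if for some $\varepsilon>0$ its initial segments have DNNFs of size $2^{O(n^{1-\varepsilon})}$.
\end{myprop}
\myproof
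(Separable) Partition the variables into at most $\lceil\sqrt n\rceil$ parts, each of size at most $\lceil\sqrt n\rceil$. By separability, $\preceq$ orders the patterns on each part independently of the other variables. For $x\in R^*$, let $r_j\geq1$ be the position of its pattern on part $j$ among the patterns of the same weight. Let $e_j=\lfloor\log_2r_j\rfloor$. Sort the members of $R^*$ into buckets according to the weights of their parts and the numbers $e_j$. There are $2^{O(\sqrt n\log n)}$ buckets.

Take the largest bucket. It has at most $\prod_j2^{e_j}$ members. Form the product whose $j$th factor consists of the first $2^{e_j}$ patterns of the appropriate weight. We can reach any member of this product from a member of the bucket by changing one part at a time to an earlier or equal pattern. So the product lies in $R^*$. It is at least as large as the bucket, and $\delta=1/3$ suffices.

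(DNNF) We may assume $\varepsilon<1$. Take a DNNF for $R$. At polynomial cost, we can ensure that both inputs of each $\vee$ gate mention the same variables, and that the output mentions them all \cite{dm}. Let the result have $g=2^{O(n^{1-\varepsilon})}$ gates. A {\em certificate} is obtained by starting at the output and following both inputs of each $\wedge$ gate and one input of each $\vee$ gate. It is a tree with one literal leaf for each variable. The members of $R$ are exactly the assignments spelled out by certificates.

Fix a certificate for each $x\in R^*$, and let $a=\lceil n^{1-\varepsilon/2}\rceil$. Working up from the leaves, mark a gate whenever at least $a$ leaves lie below it but not below a previously marked gate. At most $n/a$ gates are marked. Cutting just above them divides the certificate into at most $n/a+1$ pieces, each containing fewer than $2a$ literal leaves.

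One marked gate lies below another iff it mentions a proper subset of the other's variables. The set of marked gates therefore determines which variables belong to each piece, and at which gates the pieces are attached. It follows that, among certificates with the same marked gates, we can take each piece from a different certificate and still obtain a certificate.

Sort $R^*$ into buckets according to the set of marked gates and the weights of the pieces. The number of buckets is at most
\[
(g+1)^{n/a}(n+1)^{n/a+1}=2^{O(n^{1-\varepsilon/2})}.
\]
Project the largest bucket onto the variables of each piece, and form the product of these projections. This product contains the bucket. It lies in $R$ by the exchange of pieces, and in $U$ because the weights of the pieces are fixed. So $\delta=\varepsilon/3$ suffices.
\myqed

We turn to the second method.

\begin{myprop}\label{prop:cells}
An ordering satisfies the hypothesis of Proposition~\ref{prop:hard} if it is affine, or if its initial segments have constant depth circuits of polynomial size.
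\end{myprop}
\myproof
(Doubling) Order $\{0,1\}^n$ by applying $\preceq$ to the doubled assignments $(x_1,1-x_1,\ldots,x_n,1-x_n)$. Let $K=\lfloor\sqrt n\rfloor$, and let $R$ consist of the first $2^{n-K}$ assignments in this order. Then $R$ is the preimage under doubling of an initial segment of $\preceq$. Doubling turns every triangle into a level triangle. It is therefore enough to find a splitting of $R$, level or not, of dimension $m=\lfloor n^{0.1}\rfloor$.

In the circuit case, $R$ itself has constant depth circuits of polynomial size. In the affine case, we are comparing injective affine images of $x$ lexicographically. Fix the successive bits of the image to their least possible values. Each step leaves an initial segment that is an affine subspace, and lowers its dimension by at most one. Hence $R=\{x\mid Hx=h\}$ for a matrix $H$ over $\F_2$ with $K$ rows.

(Cells) Let $p=n^{-0.1}$. Independently put each variable into $B_0$ with probability $1-p$, and into each of $B_1,\ldots,B_m$ with probability $p/m$. Given the blocks, we partition $R$ into products, which we call cells. Members of the same cell agree on $B_0$. In the affine case, we further require them to agree on $H_ix_i$ for each $i$, where $H_i$ and $x_i$ are the columns of $H$ and the entries of $x$ in $B_i$. In the circuit case, for each pattern on $B_0$ we fix a decision tree of least depth for the corresponding restriction of $R$. The cells are then its accepting leaves.

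Choose $x\in R$ uniformly and independently of the blocks, and let $P$ be its cell. In the affine case, each of $P_1,\ldots,P_m$ has deficit at most $K$. In the circuit case, the same holds unless the decision tree has depth greater than $K$. Choosing $x$ from $R$ rather than from $\{0,1\}^n$ multiplies probabilities by at most $2^K$. By the result on random restrictions, this exception has probability at most $(2p\lambda)^K=o(1)$. By a Chernoff bound, with probability $1-o(1)$ each of $B_1,\ldots,B_m$ has at least $n^{0.8}/2$ variables. So $P_1,\ldots,P_m$ are all thick with probability $1-o(1)$.

(Expansion) Fix $S\neq\emptyset$, and obtain $y$ from $x$ by replacing its bits in $\bigcup_{i\in S}B_i$ with uniform bits. Given the blocks and the cell, $x$ is uniform in $P$, and so $y$ is uniform in $P^S$. The expectation of $\mu_S$ is thus the probability that $y\in R$. Without the conditioning, each bit is replaced independently with probability $|S|p/m$. By small set expansion, the expectation of $\mu_S$ is at most $2^{-Kp/(2m)}\leq2^{-n^{0.3}/3}$ for large $n$.

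By (\ref{eq:plain}), we can take $\kappa=8n^2$. Markov's inequality shows that the sum in Proposition~\ref{prop:third} is at least $4^{-m}$ with probability at most $(8\kappa)^m2^{-n^{0.3}/3}=o(1)$. Some cell therefore meets all the conditions of that proposition, and $R$ has a splitting of dimension $m$.
\myqed

Together, these propositions give our main result.

\begin{mythm}\label{thm:main}
Let $\preceq$ be an ordering that satisfies at least one of the following:
\begin{enumerate}
\item[(a)] for some $\varepsilon>0$, its initial segments have DNNFs of size $2^{O(n^{1-\varepsilon})}$;
\item[(b)] it is separable;
\item[(c)] its initial segments have constant depth circuits of polynomial size;
\item[(d)] it is affine.
\end{enumerate}
Then there is an elementary abelian 3-group $\Sigma$ of variable symmetries such that $\leader(\preceq,\Sigma)$ is coNP-hard under non-uniform reductions.
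\end{mythm}
\myproof
The hypothesis of Proposition~\ref{prop:hard} holds by Propositions~\ref{prop:product} and~\ref{prop:dnnf} in cases (a) and (b), and by Proposition~\ref{prop:cells} in cases (c) and (d).
\myqed

The leaders of such a group cannot be recognized in polynomial time unless NP $\subseteq$ P/poly. Nor can they be defined by CNF formulas of polynomial size, even with auxiliary variables, unless coNP $\subseteq$ NP/poly.

Conditions (a) and (c) hold whenever the constraint $X\preceq Y$ has circuits of the stated kind, since fixing $Y$ gives an initial segment. In particular, (a) covers every ordering that can be decided by reading the pairs $(X_i,Y_i)$ once, in any order, with $n^{1-\varepsilon}$ bits of memory. The lexicographical and Snake-Lex orderings need only a constant number of states at each step. So does the Gray code ordering, by the automaton in \cite{nw,walsh}. Condition (a) also covers the left to right order on the leaves of any complete search tree, with arbitrary dynamic choices of variables and values. An initial segment is then a union of at most $n+1$ subcubes, and so has a small DNF.

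The abelian group in Theorem~\ref{thm:main} has to depend on the ordering, unless NP $\subseteq$ P/poly. Indeed, for any abelian group of variable symmetries, some variable order makes lexicographical leaders computable in polynomial time \cite{bl,lr}.

\section{Conclusions}

We have strengthened the hardness theorem for simple orderings in two ways. For symmetries on complete assignments, one cyclic group is intractable to break with every ordering unless NP $=$ PSPACE, and each simple ordering has a cyclic group for which recognizing leaders is PSPACE-complete. For the four classes of orderings in Theorem~\ref{thm:main}, permutations of the variables already give coNP-hardness under non-uniform reductions. We leave open whether the second result holds for every simple ordering. We also leave open the conjecture in \cite{nw} that row and column symmetry itself is intractable to break with other simple orderings.

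\section*{Appendix: Simple orderings as oracles}

The proofs in \cite{walsh} and of Theorem~\ref{thm:general}(b) use a simple ordering only by converting between assignments and positions. We show that such an argument is unlikely to give literal symmetries. A {\em generic reduction} is a deterministic polynomial time algorithm with oracles for these two conversions. Given a formula $\varphi$, it outputs an assignment $A$ and a list of generators for a group of literal symmetries. We require that, for every simple ordering, $A$ is a leader iff $\varphi$ is unsatisfiable. The proof below works equally well with ``satisfiable'' here.

\begin{myprop}
If a generic reduction exists, then every problem in NP can be decided in quasi-polynomial time.
\end{myprop}
\myproof
Run the reduction on $\varphi$ with the lexicographical ordering. Let $Q$ contain $A$ and every assignment of the same length that occurs in an oracle query or answer. We claim that $A$ is a leader iff both of the following hold:
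\begin{enumerate}
\item no member of $Q$ smaller than $A$ is in $[A]$;
\item either $[A]\subseteq Q$, or $Q$ contains every assignment smaller than $A$.
\end{enumerate}
These conditions are clearly sufficient, and the first is necessary. If the second fails, take $B\in[A]\setminus Q$ and an assignment $B'\notin Q$ smaller than $A$. Exchange their positions, doing nothing if $B=B'$. The new ordering is simple, and the reduction has the same run and output. Since $\varphi$ is unchanged, $A$ is a leader in both orderings or in neither. It is not a leader in the new one. This proves the claim.

We can test the second condition in polynomial time. For its first alternative, apply the generators repeatedly from $A$, and stop on leaving $Q$ or finding nothing new. For the other, compare the position of $A$ with the number of smaller members of $Q$. The first condition needs at most $|Q|$ tests of string isomorphism under a permutation group on the variable-value pairs. Each takes quasi-polynomial time \cite{babai}. We can thus decide $\varphi$ in quasi-polynomial time.
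\myqed

\end{document}
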